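\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\SRn}{\mathbb{SR}^{n\times n}}
\newcommand{\cm}{\mathcal M}
\newcommand{\co}{\mathcal O}
\newcommand{\ce}{\mathcal E}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\cj}{\mathcal J}
\newcommand{\cc}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\bl}{\boldsymbol\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\fit}{fit}

\begin{document}

\title{The Worst Local Minimizers of the Least Squares Model for the Symmetric Nonnegative Inverse Eigenvalue Problem}
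\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Riemannian inexact Newton dogleg method of Zhao, Yao, Bai and Jin seeks a symmetric nonnegative matrix with given eigenvalues by reducing the residual $\|S\odot S-Q\Lambda Q^T\|_F$. We determine how large this residual can be at a local minimizer. For a nonzero realizable spectrum of length $n$, the squared relative residual of every local minimizer is at most $1-1/n$. Conversely, for each $n\ge51$ there is an open set of spectra of positive symmetric matrices that have a local minimizer where it is at least $1-C/n$, with $C$ an absolute constant. For comparison, its mean at a random guess is at most $1/2+o(1)$. These minimizers lie on plateaus. For infinitely many $n$ we also construct minimizers that are strict on the isospectral manifold and have squared relative residual at least $1-Cn^{-1/4}$. Both kinds trap the dogleg method from an open set of starting points when the normal equation is solved exactly. The strict ones also do so when it is solved by the conjugate gradient method started at zero, with or without the preconditioner of Zhao et al.
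\end{abstract}

{\bf Keywords.} Symmetric nonnegative inverse eigenvalue problem, spurious local minimizer, Riemannian Newton dogleg method, strongly regular graph.

\vspace{3mm}
{\bf AMS subject classifications.} 15A18, 65F18, 90C26, 05E30.

\section{Introduction}

A real matrix is called nonnegative, or positive, when each of its entries is. We call a list $\bl=(\lambda_1,\ldots,\lambda_n)$ with $\lambda_1\ge\cdots\ge\lambda_n$ \emph{realizable} if it is the spectrum of a symmetric nonnegative matrix. The constructive form of the symmetric nonnegative inverse eigenvalue problem is the following.

\medskip
{\bf SNIEP.} {\em From a realizable list $\bl\neq0$, compute a symmetric nonnegative matrix with spectrum $\bl$.}
\medskip

Put $\Lambda=\diag(\bl)$. For $S$ symmetric and $Q$ orthogonal, let
\begin{equation}\label{eq:f}
\Phi(S,Q)=S\odot S-Q\Lambda Q^T,\qquad f(S,Q)=\tfrac12\|\Phi(S,Q)\|_F^2,
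\end{equation}
where $\odot$ is the Hadamard product. Chu and Driessel \cite{CD91} followed the gradient flow of $f$. Orsi \cite{O06} projected alternately onto the isospectral matrices and the nonnegative matrices. Zhao, Bai and Jin \cite{ZBJ18} gave a Riemannian inexact Newton method for the nonsymmetric problem, and Zhao, Yao, Bai and Jin \cite{ZYBJ} developed a preconditioned inexact Newton dogleg method for the equation $\Phi=0$. They proved that the accumulation points of an infinite run are stationary for $f$, and that the run converges quadratically to a solution if ${\rm D}\Phi$ is surjective at one of them. All their tests, up to $n=5000$, reached a solution in fewer than ten iterations.

This record invites a stronger global theorem. One might hope that local minimizers of $f$ are solutions when $\bl$ is generic and belongs to a positive matrix. Failing that, one might hope that they are at least good approximate solutions. To measure this, define
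\[
\fit(S,Q)=1-\frac{\|\Phi(S,Q)\|_F^2}{\|\Lambda\|_F^2}.
\]
A solution has fit $1$, and the choice $S=0$ has fit $0$. A random $Q$ with the best $S$ has mean fit at least $1/2-o(1)$ (Remark \ref{rem:random}).

In this paper we show that neither hope is justified. With $C$ an absolute constant, we prove the following.
\begin{itemize}
\item For every nonzero realizable list, every local minimizer of $f$ has $\fit\ge1/n$ (Theorem \ref{thm:bound}).
\item This order is sharp. For each $n\ge51$, all lists in some open set are spectra of positive symmetric matrices and have a local minimizer with $\fit\le C/n$. For almost all of these lists, ${\rm D}\Phi$ is surjective at every solution (Theorem \ref{thm:sharp}).
\item For infinitely many $n$, the spectrum of some positive symmetric matrix has a local minimizer with $\fit\le Cn^{-1/4}$ that is strict, and even nondegenerate, as a point of the isospectral manifold (Theorem \ref{thm:strict}).
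\item The dogleg method is trapped by these minimizers from an open set of starting points. For the first family we assume exact inner solves. For the second we also allow the inexact inner solvers of \cite{ZYBJ}, started at zero (Theorem \ref{thm:trap}).
\end{itemize}
Thus the global convergence theorem of \cite{ZYBJ} cannot be strengthened to guarantee any fixed positive fit.

We know of no earlier bound, in either direction, on the worst value of $f$ at a local minimizer. The stationarity conditions for $f$ go back to \cite{CD91}. They involve two commuting nonnegative matrices with disjoint supports, as do the certificates of Laffey \cite{L98} and \v Smigoc \cite{S26} for extreme spectra. Spurious local minimizers of a different model, nonnegative low-rank recovery, were found by Zhang \cite{Z25}. Our construction replaces one index of a matrix by a block of indices. The block matrices are of the type used by Fiedler \cite{F74}. The idea of deciding by one quadratic form whether such a splitting preserves a local minimizer is due to Fukumizu and Amari \cite{FA00} in the setting of neural networks. The rigidity of graphs that we use is related in spirit to the conformal rigidity of Steinerberger and Thomas \cite{ST24}, which concerns extreme Laplacian eigenvalues.

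Our notation is as follows. $\SRn$ is the space of real symmetric matrices and $\co(n)$ is the orthogonal group. We write $\langle X,Y\rangle=\tr(X^TY)$, $\|X\|=\|X\|_F$ and $[X,Y]=XY-YX$. The letter $\Omega$ always denotes a skew-symmetric matrix. The vectors $e_i$ form the standard basis, $\one$ is the all-ones vector, and $J=\one\one^T$. The entrywise positive and negative parts of $A$ are $A_+,A_-\ge0$, so that $A=A_+-A_-$. A graph is identified with its adjacency matrix $G$, and $\overline G=J-I-G$. A \emph{nonedge} is a pair of distinct nonadjacent vertices.

Section \ref{sec2} eliminates the variable $S$. Section \ref{sec3} contains the general bound and the blow-up lemma, and Section \ref{sec4} contains the two constructions. The dogleg method is treated in Section \ref{sec5}, and Section \ref{sec6} lists what remains open.

\section{Reformulation}\label{sec2}

On the isospectral manifold $\cm(\Lambda)=\{Q\Lambda Q^T\mid Q\in\co(n)\}$, consider
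\[
g(A)=\tfrac12\|A_-\|^2 .
\]
Whenever we call a symmetric matrix a stationary point or a minimizer of a function, we mean on the manifold of symmetric matrices with the same spectrum.

\begin{lemma}\label{lem:reduce}
Let $A=Q\Lambda Q^T$. Then $(S,Q)$ is a local minimizer of $f$ if and only if $S\odot S=A_+$ and $A$ is a local minimizer of $g$. In that case $\Phi(S,Q)=A_-$ and $\fit(S,Q)=\|A_+\|^2/\|A\|^2$.
\end{lemma}
\begin{proof}
Sufficiency follows from the identity
\begin{equation}\label{eq:split}
f(S,Q)=g(A)+\tfrac12\|S\odot S-A_+\|^2+\langle S\odot S,A_-\rangle .
\end{equation}
Conversely, the local minimizers of $s\mapsto(s^2-a)^2$ satisfy $s^2=\max\{a,0\}$, so $S\odot S=A_+$. Every $A'\in\cm(\Lambda)$ near $A$ equals $Q'\Lambda Q'^T$ with $Q'$ near $Q$, and $A'_+=S'\odot S'$ with $S'$ near $S$. Hence $g(A')=f(S',Q')\ge f(S,Q)=g(A)$. The last assertion follows from $\|A\|^2=\|A_+\|^2+\|A_-\|^2$.
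\end{proof}

We compare $g$ with quadratic functions. Let $\ce$ be a symmetric set of index pairs, let $\Pi$ set the entries outside $\ce$ to zero, and let $\eta\in\R^n$. The \emph{model function} with data $(\ce,\eta)$ is
\[
h(A)=\tfrac12\|\Pi A\|^2-\sum_a\eta_aA_{aa}.
\]
Its negative Euclidean gradient at $A$ is $Y=\diag(\eta)-\Pi A$. Differentiating along $e^{s\Omega}Ae^{-s\Omega}$ shows that $A$ is stationary if and only if $[A,Y]=0$. In that case the Hessian at the tangent vector $[\Omega,A]$ is
\begin{equation}\label{eq:hess}
\ch_A(\Omega)=\|\Pi[\Omega,A]\|^2+\langle[\Omega,Y],[\Omega,A]\rangle .
\end{equation}
A stationary point is a \emph{nondegenerate minimizer} if $\ch_A(\Omega)>0$ whenever $[\Omega,A]\ne0$. It is then a strict local minimizer. Near a matrix $A$ without zero entries, $g$ is the model function with $\ce=\{(i,j)\mid A_{ij}<0\}$ and $\eta=0$, so these terms apply to $g$ at such a matrix.

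\begin{lemma}\label{lem:persist}
Let $A_s$, $s\ge0$, be a continuous family of stationary points of a model function, with constant eigenvalue multiplicities. If $A_0$ is a nondegenerate minimizer, then so is $A_s$ for small $s$.
\end{lemma}
\begin{proof}
The isospectral manifolds have a common dimension $N$. The form $\ch_{A_0}$ is positive definite on some $N$-dimensional space of skew-symmetric matrices, and so is $\ch_{A_s}$ for small $s$. The map $\Omega\mapsto[\Omega,A_s]$ is then injective on that space, and therefore maps it onto the tangent space at $A_s$.
\end{proof}

To verify realizability we use the following elementary fact, in the spirit of \cite{F74}.

\begin{lemma}\label{lem:positive}
Let $T$ be a positive symmetric matrix with Perron root $\rho$. Let $T'$ be symmetric and nonnegative with spectral radius less than $\rho$. Then $T\oplus T'$ is orthogonally similar to a positive matrix.
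\end{lemma}
\begin{proof}
Let $u>0$ be the unit Perron vector of $T$. In the second block put $z=\one$ and $w=(\rho I-T')^{-1}z>0$. Extend these vectors by zeros, and let $\Omega=wu^T-uw^T$. Then
\[
e^{s\Omega}(T\oplus T')e^{-s\Omega}=T\oplus T'+s(zu^T+uz^T)+\tfrac{s^2}2\big(wz^T+zw^T-2(w^Tz)uu^T\big)+O(s^3).
\]
Every entry is positive for small $s>0$.
\end{proof}

\section{Local minimizers on the isospectral manifold}\label{sec3}

\subsection{A bound for every local minimizer}

We first show that a local minimizer is never worse than matching the Perron root and discarding all other eigenvalues.

\begin{theorem}\label{thm:bound}
Let $\bl\ne0$ be realizable and let $(S,Q)$ be a local minimizer of $f$. Then
\[
\|\Phi(S,Q)\|^2\le\sum_{i=2}^n\lambda_i^2\qquad\text{and}\qquad\fit(S,Q)\ge\frac1n .
\]
\end{theorem}
\begin{proof}
Let $A=Q\Lambda Q^T$ and $P=A_+$. Suppose that $P=0$. Then $g(A)=\frac12\|\Lambda\|^2$, which is the largest value that $g$ can take. As $A$ is a local minimizer, all nearby matrices of $\cm(\Lambda)$ are entrywise nonpositive. Their trace is nonnegative, so their diagonals vanish. The $(i,i)$ entry of $[e_ie_j^T-e_je_i^T,A]$ is $2A_{ij}$ for $i\ne j$, so $A=0$, a contradiction. Hence $P\neq0$.

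Let $h$ be the model function with $\ce=\{(i,j)\mid A_{ij}\le0\}$ and $\eta=0$. Near $A$ we have $h\ge g$, with equality at $A$. So $A$ is a local minimizer of $h$, and $Y=P-A$. It follows that $[A,P]=0$ and, by \eqref{eq:hess},
\begin{equation}\label{eq:second}
\langle[\Omega,P],[\Omega,A]\rangle\ \ge\sum_{A_{ij}>0}[\Omega,A]_{ij}^2\qquad\text{for all }\Omega .
\end{equation}
Choose an orthonormal basis with $Av_i=\lambda_iv_i$ and $Pv_i=p_iv_i$. Taking $\Omega=v_iv_j^T-v_jv_i^T$ gives
\begin{equation}\label{eq:order}
(p_i-p_j)(\lambda_i-\lambda_j)\ge0 .
\end{equation}
Therefore the eigenspace $V$ of the largest eigenvalue of $P$ contains an eigenvector of $A$ for $\lambda_1$.

By the Perron--Frobenius theorem, $V$ has an orthonormal basis of nonnegative vectors $u_1,\ldots,u_r$ whose supports are distinct irreducible components of $P$. Since $P\ne0$, each of these components contains a positive entry of $A$. Take $\Omega=u_iu_j^T-u_ju_i^T$ with $i\ne j$. Then $[\Omega,P]=0$, so by \eqref{eq:second} the matrix $[\Omega,A]$ vanishes wherever $A$ is positive. As $AV\subset V$, its principal block on the support of $u_i$ is $2(u_i^TAu_j)u_iu_i^T$. Hence $u_i^TAu_j=0$.

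Thus each $u_i$ is an eigenvector of $A$, and one of them, say $u$, belongs to $\lambda_1$. Since $u\ge0$, we get $\lambda_1=u^TAu\le u^TPu\le\|P\|$. Realizability gives $\lambda_1\ge|\lambda_i|$ for all $i$. Both claims now follow from Lemma \ref{lem:reduce}.
\end{proof}

\begin{remark}\label{rem:random}
Let $\bl\neq0$ be realizable, let $Q$ be Haar distributed, and let $S\odot S=A_+$ with $A=Q\Lambda Q^T$. The off-diagonal entries of $A$ are symmetrically distributed. The diagonal entries have nonnegative mean, and their variances sum to at most $2\|\Lambda\|^2/(n+2)$. Hence the mean of $\fit(S,Q)$ is at least $\frac12-\frac1{n+2}$.
\end{remark}

\subsection{Blowing up a local minimizer}

Let $K$, of order $r$, be a nondegenerate minimizer of the model function with data $(\ce,\eta)$, and let $Y=\diag(\eta)-\Pi K$. Put $\chi_{ab}=1$ for $(a,b)\in\ce$ and $\chi_{ab}=0$ otherwise. For an index $a$ and $\mu\in\R$, define $y_a(\mu)=\eta_a-\chi_{aa}\mu$ and
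\begin{equation}\label{eq:psi}
\psi_{a,\mu}(\omega)=\sum_b\chi_{ab}\big((K-\mu I)\omega\big)_b^2+\omega^T(K-\mu I)\big(Y-y_a(\mu)I\big)\omega,\qquad\omega\in\R^r .
\end{equation}
With $\Pi_a=\diag(\chi_{a1},\ldots,\chi_{ar})$, the symmetric matrix of this form is
\[
(K-\mu I)\big(\Pi_a(K-\mu I)+Y-y_a(\mu)I\big).
\]
It annihilates $e_a$, because $Ye_a=\eta_ae_a-\Pi_aKe_a$. We call $\mu$ \emph{admissible at $a$} if $\psi_{a,\mu}$ is positive definite on one, hence on every, hyperplane not containing $e_a$. For fixed $\ce$, admissibility is preserved under small changes of $(K,\eta,\mu)$.

Choose integers $m_a\ge1$ and put $u_a=m_a^{-1/2}\one\in\R^{m_a}$. Choose symmetric matrices $B_a$ of order $m_a$ with $B_au_a=K_{aa}u_a$. The eigenvalues of $B_a$ on $u_a^\perp$ are its \emph{inner eigenvalues}. The \emph{blow-up} of $K$ is the block matrix $A$ with
\[
A_{[aa]}=B_a,\qquad A_{[ab]}=K_{ab}u_au_b^T\quad(a\ne b).
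\]
Blocks that we do not specify have $m_a=1$. The matrix $U=u_1\oplus\cdots\oplus u_r$ has orthonormal columns and satisfies $AU=UK$. The spectrum of $A$ consists of the spectrum of $K$ and the inner eigenvalues. The model function
\[
\widehat h(X)=\tfrac12\sum_{a,b}\chi_{ab}\|X_{[ab]}\|^2-\sum_a\eta_a\tr X_{[aa]}
\]
is invariant under conjugation by the group $\cg=\co(m_1)\times\cdots\times\co(m_r)$. We write $\cg\cdot A$ for the orbit of $A$.

The hypotheses of the next lemma do not involve the sizes $m_a$. This is what allows arbitrarily large blocks.

\begin{lemma}\label{lem:blow}
Assume that
\begin{enumerate}
\item[(i)] every inner eigenvalue of $B_a$ is admissible at $a$;
\item[(ii)] if $a\ne b$, and $\mu,\mu'$ are inner eigenvalues of $B_a,B_b$ respectively, then
\[
(\mu-\mu')\big(\chi_{ab}(\mu-\mu')+y_a(\mu)-y_b(\mu')\big)>0 .
\]
\end{enumerate}
Then $A$ is stationary for $\widehat h$. The Hessian at $A$ is positive semidefinite and vanishes only at tangent vectors $[\Omega,A]$ with $\Omega$ block diagonal. Moreover, $\widehat h(X)\ge\widehat h(A)$ for all isospectral $X$ near $\cg\cdot A$, with equality only on $\cg\cdot A$.
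\end{lemma}
\begin{proof}
Conjugating by an element of $\cg$, we may assume that each $u_a$ is the first coordinate vector of its block and that each $B_a$ is diagonal. List these $r$ coordinates first. Then $A=K\oplus\diag(\mu_j)$, where the inner eigenvalue $\mu_j$ comes from the block $a(j)$. The negative gradient of $\widehat h$ at $A$ is $Y\oplus\diag(y_j)$ with $y_j=y_{a(j)}(\mu_j)$. It commutes with $A$, so $A$ is stationary.

Write $\Omega=\left(\begin{smallmatrix}\Omega_0&W\\-W^T&\Omega_1\end{smallmatrix}\right)$, and let $\omega_j$ be the columns of $W$. The upper right block of $[\Omega,A]$ has columns $(\mu_jI-K)\omega_j$. By \eqref{eq:hess}, the Hessian of $\widehat h$ equals
\[
\ch_K(\Omega_0)+2\sum_j\psi_{a(j),\mu_j}(\omega_j)+\sum_{j\ne l}(\Omega_1)_{jl}^2\,(\mu_j-\mu_l)\big(\chi_{a(j)a(l)}(\mu_j-\mu_l)+y_j-y_l\big).
\]
In the last sum, the terms with $a(j)=a(l)$ vanish by the definition of $y_a$. All other terms in the expression are nonnegative. If the total is zero, then $[\Omega_0,K]=0$, each $\omega_j$ is a multiple of $e_{a(j)}$, and $(\Omega_1)_{jl}=0$ for $a(j)\neq a(l)$. Replacing $\Omega_0$ by $0$ then leaves $[\Omega,A]$ unchanged and makes $\Omega$ block diagonal for the original partition.

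Consequently, $A$ is a nondegenerate minimizer of $\widehat h$ on a small submanifold through $A$ whose tangent space is complementary to that of $\cg\cdot A$. By the submersion theorem, the $\cg$-conjugates of this submanifold cover a neighborhood of $\cg\cdot A$. The last assertion follows by invariance.
\end{proof}

\section{Application to the SNIEP}\label{sec4}

\subsection{Rigid graphs}

Call a graph $G$ \emph{rigid} if every matrix $[\Omega,G]$ that vanishes on all nonedges is zero.

From now on, $G$ is the Hoffman--Singleton graph \cite{HS60}. It is connected, has $50$ vertices and degree $7$, and satisfies
\begin{equation}\label{eq:HS}
G^2+G-6I=J .
\end{equation}
Its eigenvalues are $7$ (simple), $2$ and $-3$. On the same eigenspaces, $\overline G$ has the eigenvalues $42$, $-3$ and $2$.

\begin{lemma}\label{lem:HS}
The graph $G$ is rigid.
\end{lemma}
\begin{proof}
Let $X=[\Omega,G]$ vanish on the nonedges. Put $\delta=\Omega\one$, so that $\one^T\delta=0$. Taking the commutator of $\Omega$ with \eqref{eq:HS} gives
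\begin{equation}\label{eq:dHS}
XG+GX+X=\delta\one^T+\one\delta^T .
\end{equation}
Let $i\ne j$ be neighbors of $l$. By \eqref{eq:HS}, they are nonadjacent and $l$ is their only common neighbor. The $(i,j)$ entry of \eqref{eq:dHS} therefore reads $(X_{il}-\delta_i)+(X_{jl}-\delta_j)=0$. Since $l$ has at least three neighbors, $X_{il}=\delta_i$ for each neighbor $i$. The symmetry of $X$ then shows that $\delta$ is constant along edges, so $\delta=0$. Hence $X$ is diagonal, and the diagonal of \eqref{eq:dHS} gives $X=0$.
\end{proof}

We also need a dense family. The Kneser graph $H=H_\ell$ has the two-element subsets $ab$ of $\{1,\ldots,\ell\}$ as vertices, and disjoint subsets are adjacent. Let $W$ be the $\binom\ell2\times\ell$ incidence matrix, so that $(Wy)_{ab}=y_a+y_b$. Then
\[
H-I=J-WW^T,\qquad W^TW=(\ell-2)I+J .
\]
For $\ell\ge5$, the eigenspaces of $H$ are therefore $\R\one$, $\ker W^T$ and $W(\one^\perp)$. The eigenvalues are $\binom{\ell-2}2$, $1$ and $3-\ell$, with multiplicities $1$, $\binom\ell2-\ell$ and $\ell-1$. The complement $\overline H$ has degree $2\ell-4$ and is scalar on each of these spaces.

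\begin{lemma}\label{lem:Kneser}
The graph $H_\ell$ is rigid for $\ell\ge5$.
\end{lemma}
\begin{proof}
Let $X=[\Omega,H]$ vanish on the nonedges. Note that $z^TXz=0$ for every eigenvector $z$ of $H$. For distinct $a,b,c,d$, put
\[
z_1=e_{ab}+e_{cd},\qquad z_2=e_{ac}+e_{bd},\qquad z_3=e_{ad}+e_{bc}.
\]
For $i\ne j$ we have $z_i-z_j\in\ker W^T$ and $z_i^TXz_j=0$. Hence $z_i^TXz_i+z_j^TXz_j=0$ for all three pairs, and so $z_1^TXz_1=0$. With $\delta_{ab}=-\frac12X_{ab,ab}$ and $D=\diag(\delta_{ab})$, this says that $X_{ab,cd}=\delta_{ab}+\delta_{cd}$ on the edges. Thus
\[
X=D(H-I)+(H-I)D .
\]
Taking $z=Wy$ with $y\perp\one$ gives $\sum_{ab}\delta_{ab}(y_a+y_b)^2=0$. A quadratic form that vanishes on $\one^\perp$ equals $(\sum_ay_a)(\sum_ac_ay_a)$ for some $c\in\R^\ell$. Comparing coefficients, we get $2\delta_{ab}=c_a+c_b$ and $\sum_{b\ne a}\delta_{ab}=c_a$. Therefore $(\ell-4)c_a+\sum_bc_b=0$ for all $a$. The matrix $(\ell-4)I+J$ is positive definite, so $c=0$ and $X=0$.
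\end{proof}

\subsection{A base matrix of order 50}

Let $d=13/4$, and let $\ce_G$ be the set of nonedges of $G$. The value of $d$ is chosen so that both $d$ and $2d$ lie in the interval $(3,7)$.

\begin{lemma}\label{lem:base}
There are $\varepsilon,\tau_0>0$ and a continuous family of isospectral matrices $K(\eta)$, for $\eta\in\R^{50}$ with $\|\eta\|<\tau_0$, such that $K(0)=G+dI-\varepsilon\overline G$ and the following hold.
\begin{enumerate}
\item[(i)] $K(\eta)$ has a simple eigenvalue $\kappa>10$, and its other eigenvalues lie in $(\frac15,6)$.
\item[(ii)] $K(\eta)$ is negative on $\ce_G$ and positive elsewhere.
\item[(iii)] $K(\eta)$ is a nondegenerate minimizer of the model function with data $(\ce_G,\eta)$.
\item[(iv)] Every $\mu$ within $\tau_0$ of $0$ or of $-d$ is admissible at every index.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta=0$ and $K=G+dI-\varepsilon\overline G$. Then $Y=\varepsilon\overline G$ commutes with $K$. The eigenvalues of $K$ are $\frac{41}4-42\varepsilon$, $\frac{21}4+3\varepsilon$ and $\frac14-2\varepsilon$. For $\varepsilon=0$ the Hessian is $\|\Pi[\Omega,G]\|^2$. By Lemmas \ref{lem:HS} and \ref{lem:persist}, $K$ is a nondegenerate minimizer for small $\varepsilon$.

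Let $\mu\in\{0,-d\}$ and $z=d-\mu\in(3,7)$. For small $\varepsilon$, the matrix $K-\mu I$ is invertible. In the variable $w=(K-\mu I)\omega$ we have
\begin{equation}\label{eq:psiw}
\psi_{a,\mu}=\sum_{b:\,(a,b)\in\ce_G}w_b^2+\varepsilon\,w^T\overline G\,(G+zI-\varepsilon\overline G)^{-1}w .
\end{equation}
The hyperplane $w_a=0$ does not contain $\omega=e_a$, since $z\neq0$. On this hyperplane the first sum vanishes exactly when $w$ is supported on the seven neighbors of $a$. By a Schur complement argument, \eqref{eq:psiw} is positive definite on the hyperplane for small $\varepsilon>0$, provided that the principal submatrix of $\overline G(G+zI)^{-1}$ on these neighbors is positive definite.

Put $\Delta=(z+2)(z-3)>0$. From \eqref{eq:HS} we obtain
\[
(G+zI)^{-1}=\frac1\Delta\Big(\frac J{7+z}-G+(z-1)I\Big),\qquad
\overline G(G+zI)^{-1}=\frac J{7+z}-I+(z-1)(G+zI)^{-1}.
\]
The neighbors of $a$ are pairwise nonadjacent, so the submatrix in question is
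\[
\frac{7-z}\Delta\,I+\frac{z^2-7}{(7+z)\Delta}\,J .
\]
It is positive definite for $3<z<7$. Thus $0$ and $-d$ are admissible at every index.

Fix such a small $\varepsilon>0$. The implicit function theorem on the isospectral manifold of $K$ continues the nondegenerate minimizer $K$ to a family $K(\eta)$. Properties (i)--(iv) hold for small $\tau_0$ by continuity.
\end{proof}

The matrix $K(0)$ is already a strict local minimizer of $g$ with $g>0$, although its spectrum is positive and is realized by a diagonal matrix. We now make the residual large.

\subsection{Sharpness of the bound}

The plan is to create one negative diagonal entry and then to blow it up into a large negative block. That block carries almost all of the spectrum and contributes nothing to $A_+$.

\begin{lemma}\label{lem:L}
There are a symmetric matrix $L$ of order $51$ without zero entries, and numbers $0<\tau<\zeta<1$, with the following properties. The matrix $L$ is a nondegenerate minimizer of $g$, we have $L_{11}=-\zeta$, and both $\tau$ and $-\tau$ are admissible at the index $1$. The spectrum of $L$ consists of that of $K(0)$ and one number $\mu_0\in(-4,0)$.
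\end{lemma}
\begin{proof}
Let $\zeta>0$ be small and put $K=K(\zeta e_1)$. Let $L$ be the blow-up of $K$ with $m_1=2$ and
\[
B_1=\begin{pmatrix}-\zeta&K_{11}+\zeta\\K_{11}+\zeta&-\zeta\end{pmatrix}.
\]
The two indices of this block are numbered $1$ and $2$. The inner eigenvalue $\mu_0=-K_{11}-2\zeta$ tends to $-d$ as $\zeta\to0$. So Lemma \ref{lem:blow} applies, with condition (ii) empty. The matrix $L$ has no zero entries, and near $L$ we have
\[
g(X)=\widehat h(X)+\tfrac12(X_{11}+\zeta)^2+\tfrac12(X_{22}+\zeta)^2-\zeta^2 .
\]
The two squares vanish at $L$. Hence $L$ is stationary for $g$, and the Hessian of $g$ at a tangent vector $X$ is that of $\widehat h$ plus $X_{11}^2+X_{22}^2$. If it vanishes, then $X=s[e_1e_2^T-e_2e_1^T,L]$ by Lemma \ref{lem:blow}, and $X_{11}=2sL_{12}=0$. So $X=0$, and $L$ is nondegenerate.

For $g$ at $L$, the form \eqref{eq:psi} with $a=1$ and $\mu=0$ is
\[
\psi^L(\omega)=\sum_{b:\,L_{1b}<0}(L\omega)_b^2+\omega^TLL_-\omega .
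\]
The sum runs over $b=1$ and over the $42$ vertices that form a nonedge with the vertex that was blown up. Let $v=(e_1-e_2)/\sqrt2$. As $\zeta\to0$,
\[
L\to L_0=UK(0)U^T-d\,vv^T,\qquad L_-\to\varepsilon U\overline GU^T .
\]
Therefore $\psi^L(\omega)$ tends to
\[
\psi_{1,0}(U^T\omega)+(L_0\omega)_1^2,
\]
where $\psi_{1,0}$ is the form of $K(0)$. By Lemma \ref{lem:base}(iv), the first term is nonnegative and vanishes only if $\omega\in{\rm span}\{e_1,e_2\}$. In that case the second term is $d^2\omega_2^2$. So the limit is positive definite on $e_1^\perp$, and $0$ is admissible at the index $1$ of $L$ for small $\zeta$. Fix such a $\zeta$. Then $\pm\tau$ are admissible for all small $\tau>0$.
\end{proof}

\begin{theorem}\label{thm:sharp}
There is a constant $C$ with the following property. For each $n\ge51$ there is a nonempty open set of lists $\bl\in\R^n$ such that
\begin{enumerate}
\item[(i)] $\bl$ is the spectrum of a positive symmetric matrix;
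\item[(ii)] $f$ has a local minimizer $(S,Q)$ with $\fit(S,Q)\le C/n$.
\end{enumerate}
For almost every list in this set, ${\rm D}\Phi$ is surjective at every solution of $\Phi=0$.
\end{theorem}
\begin{proof}
Let $m=n-50$, and let $R$ be the $m\times m$ permutation matrix of a product of $\lfloor m/2\rfloor$ disjoint transpositions. Let $A$ be the blow-up of $L$ with $m_1=m$ and
\[
B_1=-\tau R-\frac{\zeta-\tau}m\,J .
\]
All entries of $B_1$ are negative, and $B_1\one=-\zeta\one$. Its inner eigenvalues are $\tau$, with multiplicity $\lfloor m/2\rfloor$, and $-\tau$, with multiplicity $\lceil m/2\rceil-1$. Every entry of the block $A_{[ab]}$ has the sign of $L_{ab}$, so $g=\widehat h$ near $A$. By Lemmas \ref{lem:blow} and \ref{lem:L}, $A$ is a local minimizer of $g$. Since $A_+=UL_+U^T$ and $\|L\|^2>100>51\tau^2$, we have
\begin{equation}\label{eq:fitA}
\frac{\|A_+\|^2}{\|A\|^2}=\frac{\|L_+\|^2}{\|L\|^2+(n-51)\tau^2}<\frac Cn,\qquad C=\frac{\|L_+\|^2}{\tau^2}.
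\end{equation}

Next we realize the spectrum of $A$. The pair $(\kappa,\mu_0)$ is the spectrum of the positive $2\times2$ matrix with diagonal entries $(\kappa+\mu_0)/2$ and off-diagonal entries $(\kappa-\mu_0)/2$. Pair each eigenvalue $-\tau$ with an eigenvalue $\tau$ in a block $\left(\begin{smallmatrix}0&\tau\\\tau&0\end{smallmatrix}\right)$. The remaining eigenvalues lie in $(0,6)$ and form a diagonal block. Lemma \ref{lem:positive} gives a positive realization. Keeping its eigenvectors, we get positive realizations of all nearby lists.

Now let $\bl$ approach the spectrum of $A$. Let $V$ be a small compact $\cg$-invariant neighborhood of $\cg\cdot A$ in $\SRn$. By Lemma \ref{lem:blow} and compactness, the minimizers of $\widehat h$ on $V\cap\cm(\Lambda)$ approach $\cg\cdot A$. They are therefore interior to $V$ and are local minimizers on $\cm(\Lambda)$. Conjugating by $\cg$, we obtain one that is close to $A$, where $g=\widehat h$. It is a local minimizer of $g$, and it satisfies the strict inequality in \eqref{eq:fitA}. Lemma \ref{lem:reduce} gives (ii) on an open set.

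Finally, the map $(S,Q,\bl)\mapsto S\odot S-Q\Lambda Q^T$ is a submersion wherever the $\lambda_i$ are distinct. By the parametric transversality theorem, $0$ is a regular value of $\Phi$ for almost every $\bl$.
\end{proof}

\subsection{Strict local minimizers}

For $n>51$ the minimizers above are not isolated, because $g$ is constant on the part of $\cg\cdot A$ near $A$. We now show that the fit can also tend to zero at nondegenerate minimizers. The residual is placed on the diagonal of one block. A second block, held in place by a Kneser graph, supplies many small positive eigenvalues that make the spectrum realizable.

We use the affine polar graph $\Gamma=VO_4^-(q)$ for a prime $q$ \cite[Chapter 3]{BVM22}. It has $q^4$ vertices and is regular of degree $k=(q-1)(q^2+1)$. Its other eigenvalues are $q-1$, with multiplicity $qk$, and $-(q^2-q+1)$, with multiplicity $k$.

\begin{theorem}\label{thm:strict}
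There is a constant $C$ such that, for infinitely many $n$, there is a matrix $A\in\SRn$ without zero entries for which
\begin{enumerate}
\item[(i)] $A$ has the spectrum of a positive symmetric matrix;
\item[(ii)] $A$ is a nondegenerate minimizer of $g$, and $\|A_+\|^2\le Cn^{-1/4}\|A\|^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Number the vertices of $G$ so that $1$ and $2$ are nonadjacent. Let $q$ be a large prime, and put
\[
\ell=2q^2,\qquad\beta=4/q^2,\qquad\eta_1=1/q,\qquad K=K(\eta_1e_1+\eta_2e_2).
\]
The number $\eta_2\ge0$ will be chosen small after $q$ is fixed. Let $A=A(\eta_2)$ be the blow-up of $K$ with $m_1=k+1$, $m_2=\binom\ell2$ and
\[
B_1=\frac{K_{11}+\eta_1}k(J-I)-\eta_1I,\qquad
B_2=\alpha H+\beta I-\frac{\eta_2}{2\ell-4}\,\overline H,\qquad
\alpha=\frac{K_{22}-\beta+\eta_2}{\binom{\ell-2}2}.
\]
The row sums of $B_1$ and $B_2$ are $K_{11}$ and $K_{22}$, as required. The order is $n=48+m_1+m_2\sim2q^4$.

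The only inner eigenvalue of $B_1$ is $-\theta$, with multiplicity $k$, where $\theta=\eta_1+(K_{11}+\eta_1)/k$. The matrix $B_2$ has inner eigenvalues $\mu'$, with multiplicity $m_2-\ell$, and $\mu''$, with multiplicity $\ell-1$. For $\eta_2=0$ they are $\mu'=\beta+\alpha$ and $\mu''=\beta-(\ell-3)\alpha$. In that case $K_{11},K_{22}\to d$ as $q\to\infty$, and so
\begin{equation}\label{eq:limits}
q\theta\to1,\qquad q^2\mu'\to4,\qquad q^2\mu''\to\tfrac34 .
\end{equation}

\emph{Nondegeneracy.} Let $\ce^*$ consist of the blocks indexed by $\ce_G$, the diagonal of block $1$, and the nonedges of $H$ in block $2$. Let $h^*$ be the model function with data $(\ce^*,0)$. For small $\eta_2>0$, the matrix $A$ is negative on $\ce^*$ and positive elsewhere, so $g=h^*$ near $A$.

Let $Y$ be the negative gradient of the base model at $K$, and let $Y^*$ be that of $h^*$ at $A$. The off-diagonal blocks of $Y^*$ are $Y_{ab}u_au_b^T$. Its first two diagonal blocks are $\eta_1I$ and $\eta_2\overline H/(2\ell-4)$, and the others are zero. Hence $Y^*U=UY$, and $Y^*$ commutes with $A$ on the range of $U$. On the complement $u_1^\perp\oplus u_2^\perp$, both matrices act through their diagonal blocks, which commute. So $A$ is stationary for $h^*$ for all small $\eta_2\ge0$.

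Let $\eta_2=0$ and let $q$ be large. Condition (i) of Lemma \ref{lem:blow} holds by \eqref{eq:limits} and Lemma \ref{lem:base}(iv). Condition (ii) reads $(\mu+\theta)(\mu+\theta-\eta_1)>0$ for $\mu\in\{\mu',\mu''\}$. It holds because $\mu>0$ and $\theta>\eta_1$. Up to an additive constant,
\[
h^*(X)=\widehat h(X)+\tfrac12\sum_i\big((X_{[11]})_{ii}+\eta_1\big)^2+\tfrac12\|\overline H\odot X_{[22]}\|^2,
\]
and the added squares vanish at $A$. So the Hessian of $h^*$ is positive semidefinite. Suppose that it vanishes at $X$. By Lemma \ref{lem:blow}, $X=[\Omega_1\oplus\Omega_2\oplus0,A]$. In addition, $[\Omega_1,J]$ has zero diagonal and $[\Omega_2,H]$ vanishes on the nonedges.

The first of these conditions says that $\Omega_1\one=0$. By Lemma \ref{lem:Kneser}, the second gives $[\Omega_2,H]=0$. Since $\one$ spans an eigenspace of $H$ and $\Omega_2$ is skew-symmetric, we also get $\Omega_2\one=0$. Hence $X=0$, and $A(0)$ is a nondegenerate minimizer of $h^*$.

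By \eqref{eq:limits}, the numbers $-\theta,\mu',\mu''$ are distinct and less than $\frac15$. So the multiplicities of $A(\eta_2)$ are constant for small $\eta_2$. By Lemma \ref{lem:persist}, $A(\eta_2)$ is a nondegenerate minimizer of $g$ for small $\eta_2>0$. For each $q$ we fix such an $\eta_2$, so small that \eqref{eq:limits} remains true.

\emph{Realizability.} Put $a=(\mu'+\theta)/q^2$ and $c=\mu'-a(q-1)$. By \eqref{eq:limits}, we have $q^3a\to1$, $q^2c\to3$ and $ak+c\to1$. For large $q$, the matrix
\[
T=a\Gamma+cI+\frac{\kappa-ak-c}{q^4}\,J
\]
is therefore positive. Its eigenvalues are $\kappa$, then $\mu'$ with multiplicity $qk$, and $-\theta$ with multiplicity $k$. Since $qk<q^4\le q^2(2q^2-3)=m_2-\ell$, this is part of the spectrum of $A$. The remaining eigenvalues of $A$ lie in $(0,6)$. Lemma \ref{lem:positive}, with $T'$ diagonal, gives (i).

\emph{The residual.} We have
\[
\|A_+\|^2\le\|K\|^2+\frac{k+1}k(K_{11}+\eta_1)^2+K_{22}^2+m_2\mu'^2=O(1),
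\]
whereas $\|A\|^2\ge k\theta^2\ge q-1$. As $n\sim2q^4$, this proves (ii).
\end{proof}

\section{Consequences for the Newton dogleg method}\label{sec5}

We consider the method of \cite{ZYBJ} in exact arithmetic, with the step selection of \cite[Procedure 5.1]{ZYBJ} and any admissible parameters $t,\sigma_{\max},\delta_{\min}\in(0,1)$. At a point $x=(S,Q)$, put
\[
F=\Phi(x),\qquad\cj={\rm D}\Phi(x),\qquad\sigma=\min\{\sigma_{\max},\|F\|\}.
\]
The method computes an approximate solution $Z$ of
\begin{equation}\label{eq:normal}
(\cj\cj^*+\sigma\,{\rm id})[Z]=-F
\end{equation}
and sets $\xi^{IN}=\cj^*[Z]$. The solver is the conjugate gradient (CG) method, possibly with the preconditioner
\[
M[Z]=\big(4\max\nolimits_{i,j}S_{ij}^2+\sigma\big)Z+\big[Q\Lambda Q^T,[Q\Lambda Q^T,Z]\big].
\]
The trust region radius $\delta$ is never less than $\delta_{\min}$. The trial step $\xi$ equals $\xi^{IN}$ if $\|\xi^{IN}\|\le\delta$, and otherwise is a dogleg step of length $\delta$. In both cases $\|\xi\|\le\|\xi^{IN}\|$.

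Let $R_x$ be the retraction, which is additive in $S$ and uses the QR factorization in $Q$. Put
\[
r_0=\|F\|,\qquad r_1=\|F+\cj[\xi]\|,\qquad r_2=\|\Phi(R_x(\xi))\| .
\]
The step is accepted if $r_0-r_2\ge t(r_0-r_1)$. Otherwise $\delta$ is reduced, and a rejection at $\delta=\delta_{\min}$ ends the run. Accepted steps decrease $f$ \cite[Lemma 3.6]{ZYBJ}. We also regard a run as ended if it reaches a stationary point.

The proof of the next theorem adapts the capture arguments of \cite{AMA05} and \cite[Section 4.4]{AMS08}. No upper bound on the radius is needed.

\begin{theorem}\label{thm:trap}
Let $\bar x=(\bar S,\bar Q)$ be a local minimizer of $f$ with $\bar f=f(\bar x)>0$, and let $A=\bar Q\Lambda\bar Q^T$. Assume one of the following.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:normal} is solved exactly.
\item[(b)] $A$ is a strict local minimizer of $g$. Equation \eqref{eq:normal} is solved by the CG method started at zero, with or without $M$, and stopped at any iterate that passes the accuracy tests of \cite{ZYBJ}.
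\end{enumerate}
Then $\bar x$ has a neighborhood such that every run started there satisfies $f(x_k)\ge\bar f$ at all its iterates. In case (a), every such run that is infinite converges to a local minimizer with value $\bar f$.
\end{theorem}
\begin{proof}
Distances are measured in the ambient Frobenius norm.

(a) Here $\xi^{IN}=-(\cj^*\cj+\sigma\,{\rm id})^{-1}[\grad f]$. Near $\bar x$, the number $\sigma$ is bounded away from zero, so $\|\xi^{IN}\|$ and $\|\grad f\|$ are comparable. Choose a closed ball $V$ about $\bar x$ on which this holds and on which
\[
f\ge\bar f,\quad\|\xi^{IN}\|\le\delta_{\min},\quad\|R_x(\xi^{IN})-x\|\le2\|\xi^{IN}\|,\quad\|\grad f\|\ge c(f-\bar f)^\vartheta .
\]
The last condition, with $c>0$ and $0<\vartheta<1$, is the \L ojasiewicz inequality for the analytic function $f$. Choose a smaller concentric closed ball $V'$ from which one step cannot leave $V$.

At $x_k\in V'$ the only trial step is $\xi=\xi^{IN}$, and
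\begin{equation}\label{eq:pred}
r_0^2-r_1^2=\|\cj[\xi]\|^2+2\sigma\|\xi\|^2 .
\end{equation}
Write $f_k=f(x_k)$. If the step is accepted, then
\[
f_k-f_{k+1}\ge\tfrac t2r_0(r_0-r_1)\ge\tfrac t4(r_0^2-r_1^2)\ge\tfrac{t\sigma}2\|\xi\|^2\ge c'(f_k-\bar f)^\vartheta\|\xi\|
\]
for a constant $c'>0$. By the concavity of $s\mapsto s^{1-\vartheta}$,
\[
\|x_{k+1}-x_k\|\le c''\big((f_k-\bar f)^{1-\vartheta}-(f_{k+1}-\bar f)^{1-\vartheta}\big).
\]
These bounds telescope. By induction, a run started close enough to $\bar x$ stays in $V'$ and has finite length. If the run is infinite, its limit is stationary. The limit has value $\bar f$ by the \L ojasiewicz inequality and is interior to $V$, so it is a local minimizer.

(b) The set $\cc=\{(S,Q)\mid S\odot S=A_+,\ Q\Lambda Q^T=A\}$ is compact. By \eqref{eq:split}, it has a compact neighborhood $V$ with $f>\bar f$ on $V\setminus\cc$. Let $N=\cj\cj^*+\sigma\,{\rm id}$, and take $M={\rm id}$ if no preconditioner is used. Every CG iterate has the form
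\[
Z=-\pi(M^{-1}N)M^{-1}[F],\qquad1-s\pi(s)=\prod_{i=1}^j(1-s/\theta_i),\qquad j\le\tfrac12n(n+1).
\]
The Ritz values $\theta_i$ lie between the extreme eigenvalues of $M^{-1}N$. For $x\in V$, the polynomials $\pi$ therefore have bounded degree and bounded coefficients.

On $\cc$ we have $\cj^*[F]=0$ and $[A,F]=[A,A_-]=0$. So $F$ is an eigenvector of both $N$ and $M$, and $\cj^*\pi(M^{-1}N)M^{-1}[F]=0$ for every $\pi$. By continuity, $\xi^{IN}\to0$ uniformly as $x$ approaches $\cc$, and the same holds for every trial step.

Choose an open neighborhood $V'\subset V$ of $\cc$ from which one step cannot leave $V$. Choose $f'>\bar f$ such that $f\ge f'$ on the compact set $V\setminus V'$. Since $f$ decreases along a run, no run can leave the open set $\{x\in V'\mid f(x)<f'\}$, which contains $\cc$.
\end{proof}

A trapped run may end with a rejected step. The next result shows that the failure is not merely a breakdown of this kind.

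\begin{proposition}\label{prop:accept}
In case (a) of Theorem \ref{thm:trap}, assume that $\max_{i,j}(A_-)_{ij}<(1-t)\|A_-\|$. Replace $\bl$ by $\gamma\bl$ and $\bar S$ by $\sqrt\gamma\,\bar S$. If $\gamma>0$ is small, then no step is rejected in any run started close enough to $\bar x$.
\end{proposition}
\begin{proof}
For small $\gamma$ we have $\sigma=\|F\|$ near $\bar x$. For $\xi=(\xi_S,\xi_Q)$ with $\|\xi\|\le1$,
\[
\Phi(R_x(\xi))=F+\cj[\xi]+\xi_S\odot\xi_S+E,\qquad\|E\|\le c\gamma\|\xi\|^2,
\]
where $c$ does not depend on $\gamma$ or $x$. Hence
\[
r_2^2-r_1^2\le2\big(\max\nolimits_{i,j}|F_{ij}|+c\gamma\|F\|\big)\|\xi\|^2+O(\|\xi\|^3).
\]
Together with \eqref{eq:pred}, this gives, as $x\to\bar x$ through nonstationary points,
\[
\frac{r_0-r_2}{r_0-r_1}=\frac{r_0+r_1}{r_0+r_2}\Big(1-\frac{r_2^2-r_1^2}{r_0^2-r_1^2}\Big)\ge1-\frac{\max_{i,j}(A_-)_{ij}}{\|A_-\|}-c\gamma-o(1).
\]
For small $\gamma$, the right side exceeds $t$ near $\bar x$. It remains to take the ball $V$ in the proof of Theorem \ref{thm:trap} small enough.
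\end{proof}

The matrices of Section \ref{sec4} have bounded entries and $\|A_-\|\to\infty$, so the hypothesis holds for large $n$. Suppose that the stopping tolerance is below the residual at $\bar x$. Then the method takes the full Newton step at every iteration and converges to, or lands on, a point whose fit is $O(1/n)$ or $O(n^{-1/4})$, respectively.

\begin{remark}
In \cite[Example 5.4]{ZYBJ}, the starting point is built from $C_0=(B+B^T)/2$, where $B$ has independent entries uniform on $(0,1)$. The matrix $S_0$ is the entrywise square root of $C_0$, and $Q_0$ holds the eigenvectors of $C_0$, which we order like $\bl$. Let $A$ be as in Theorem \ref{thm:strict}, scaled so that its entries are less than $1$. By nondegeneracy, \eqref{eq:order} is strict whenever $\lambda_i\ne\lambda_j$. Hence $Q_0\Lambda Q_0^T\to A$ as $C_0\to A_+$, and $(S_0,Q_0)$ approaches $\cc$. This initialization is therefore trapped with positive probability.
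\end{remark}

\section{Concluding remarks}\label{sec6}

Over all nonzero realizable lists of length $n$, the infimum of the fit at local minimizers of \eqref{eq:f} has order exactly $1/n$. This remains true for spectra of positive matrices whose solutions all satisfy the surjectivity condition of \cite{ZYBJ}. The theorems of \cite{ZYBJ} are consistent with this, since ${\rm D}\Phi$ is never surjective at a stationary point with nonzero residual. Our examples show that their assumption at the accumulation point cannot be replaced by the same assumption at the solutions.

Two questions remain. For strict local minimizers of $g$, we have only placed the worst fit between $1/n$ and $Cn^{-1/4}$, the latter for infinitely many $n$. Also, our constants come from continuity arguments, and we have not estimated the size of the trapping regions. It would be interesting to know whether some realizable spectra defeat a random start with probability bounded away from zero as $n$ grows.

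\end{document}
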